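# Which likelihoods can overcome model simplifications?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplified model can support a decision only if its posterior does not understate the risk. Mathews and Vial showed how a change of prior can achieve this for certain linear Gaussian models. This paper treats arbitrary nonlinear simulators with a compact parameter set, and general decision problems. The only information assumed about the model error is a bound on its size.

The main result classifies the likelihoods, among nonincreasing functions of the misfit, for which a conservative prior always exists with a factor independent of the simulator and of the number of measurements. They are exactly those that decay no faster than exponentially and are, up to a constant, log-convex in the squared misfit. For the exponential of the misfit norm, essentially sharp factors are obtained, and the prior depends only on the simplified model and the decision problem. Least squares lies outside the class: in the worst case its error variance must be inflated by the logarithm of the number of distinguishable model outputs, and this inflation suffices.

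## 1. Introduction

This paper concerns predictions made with a simulator that is known to be wrong. In groundwater hydrology and related fields, much of the misfit between a model and its calibration data comes from omitted processes. This error may depend on the state of the system, and its distribution is rarely known. The usual response is to inflate the error variance, or to adopt an informal likelihood, and then to apply Bayes' rule. It is therefore important to know when such a posterior can be trusted.

Mathews and Vial [1] made this question precise. They asked for probabilities on the simplified model whose posterior is *conservative* relative to a high fidelity reference model, and gave two solutions for linear Gaussian problems. The first needs a highly parameterized model and the matrices of the reference model. The second needs a special dependency between the data and the prediction. They left open nonlinear simulators, nonlinear parameterizations, over constrained calibration, and conservativeness for every action of a decision problem. These four problems are treated together here.

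### 1.1 Related Work

Model error can be given a probability model of its own [2], and the conclusions then depend on that model. The GLUE method [3] instead lets the modeller choose a decreasing function of the misfit, a freedom that has been strongly criticized [4].

Tempered and loss based posteriors [5, 6] are reviewed in [7]. Their calibration is mostly asymptotic and concerns a pseudo-true parameter. Recent results for inverse problems give bounded influence of surrogate errors [8] and contraction when the model error is small [9]. For linear models, Andrews, Barnhard and Carlson [10] study posteriors that depend on the misfit norm, and obtain coverage on average over rotation invariant errors.

Bounded errors can also be handled by set membership estimation [11], by bias aware confidence intervals [12], or by choosing a worst case prior after seeing the data [13]. These methods do not show whether one prior and one likelihood, fixed in advance, can give such protection.

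The closest existence results are the matching priors of Müller and Norets [14] and of Duanmu, Roy and Smith [15]. They give coverage at one level in a correctly specified model. Their fixed point argument, which has a precursor in Levin's neutral measure [16], is also used here. It relies on the fact that a Bayesian is calibrated on average under the prior. That fact fails when the likelihood is wrong, and a replacement is needed. Grünwald's e-posterior [17] gives risk bounds for general decisions in a correct model, but is not a probability distribution.

### 1.2 Approach and Contributions

The missing calibration identity is replaced by an inequality that holds for every mixture of Gaussian kernels, whether or not the kernel describes the errors. Three results are obtained.

- **Least squares (Theorem 1).** For errors of size $\delta$ and a model with $N$ distinguishable outputs, a variance of order $\delta^2\log N$ is sufficient, and in the worst case necessary.
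- **A scheme for all models (Theorem 2).** With the likelihood $\exp(-\text{misfit}/\sigma)$, a conservative prior always exists. When $\delta/\sigma$ is small, its factor is at most about twice the factor that can be needed with no data at all. The constant two cannot be improved.
- **Classification (Theorem 3).** Two elementary inequalities determine exactly which likelihoods allow a model independent factor.

Section 2 defines the problem and Section 3 gives a benchmark. Section 4 treats least squares, Section 5 contains the main results, and Section 6 discusses their limits. An example and all proofs are in the appendices.

## 2. Problem Definition

A reference model is a joint distribution for the data $d\in\mathbb R^n$ and the prediction $p\in\mathbb R^k$. It is not available for computation.

### 2.1 Simplifications

A simplified model consists of a compact metric space $V$ of parameters and continuous maps $g:V\to\mathbb R^n$ and $f:V\to\mathbb R^k$, which simulate the data and the prediction. The Euclidean norm is written $|\cdot|$. The data may have been scaled or filtered beforehand. Fix $\delta>0$.

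**Assumption 1.** Under the reference model there is, with probability one, some $v\in V$ such that
$$p=f(v),\qquad |d-g(v)|\le\delta .$$

A pair $(v,d)$ with $|d-g(v)|\le\delta$ is called *admissible*. The error $d-g(v)$ may depend on the state of the system in any way, and $v$ may take a surrogate role. A bounded error in the prediction can be included as a component of $v$.

A *likelihood* is a nonincreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$. Together with a prior probability $\pi$ on $V$, it gives the posterior
$$\Pi_d(dv)=\frac{\varphi(|d-g(v)|)\,\pi(dv)}{\int\varphi(|d-g(v')|)\,\pi(dv')} .$$
The mean and covariance of $f$ under $\Pi_d$ are denoted by $\mu_d$ and $\Sigma_d$.

### 2.2 Conservativeness

A decision problem is a family $\mathcal L$ of nonnegative continuous functions on $V$. Each one gives the loss of one action.

**Definition 1 (Conservative Prior).** A prior is *$\Lambda$-conservative* for $\mathcal L$ if, for every admissible pair $(v,d)$, the posterior is defined and
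$$\ell(v)\le\Lambda\int\ell\,d\Pi_d\qquad\text{for all }\ell\in\mathcal L. \tag{1}$$

Suppose the losses depend on $v$ through the prediction. Averaging (1) shows that, for every action, the expected loss under the reference posterior is at most $\Lambda$ times the reported one. This holds for every reference model satisfying Assumption 1. Since such a model may be a point mass, (1) is also necessary. Definition 1 is thus the criterion proposed in [1, Section 7], with a safety factor, required of all these reference models at once.

Second moments correspond to the family
$$\mathcal Q=\{(a-b^\top f)^2:\ a\in\mathbb R,\ b\in\mathbb R^k\}.$$
Because $\sup_a (a-x)^2/((a-\mu)^2+s^2)=1+(x-\mu)^2/s^2$, condition (1) for $\mathcal Q$ is equivalent to
$$(f(v)-\mu_d)(f(v)-\mu_d)^\top\preceq(\Lambda-1)\Sigma_d. \tag{2}$$
A density with mean $\mu_d$ and covariance $(\Lambda-1)\Sigma_d$ is then conservative in the exact sense of [1, Definition 4], for each dataset.

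The question can now be stated:

*For which likelihoods does every simplified model have a conservative prior, and how large must the factor be?*

## 3. A Benchmark Without Data

When $g$ is constant the posterior equals the prior. Some factor is needed even then, because one distribution must account for several possible truths.

**Definition 2 (Benchmark Factor).** Let $\kappa=\kappa(\mathcal L)$ be the least number $\kappa\ge1$ such that every nonempty finite $X\subset V$ carries a probability $\rho$ with
$$\ell(v)\le\kappa\int\ell\,d\rho\qquad\text{for all }v\in X,\ \ell\in\mathcal L.$$

This number does not involve $g$, and it is small for many problems.

- For $m$ actions, $\kappa\le m$. Give equal weight to a maximizer of each loss.
- For all quasiconvex losses of a scalar prediction together, $\kappa\le2$. Use the two extreme predictions.
- For the losses $\|f-a\|$, in any norm and dimension, $\kappa\le3$. Use two predictions at maximal distance and the triangle inequality.
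- For $\mathcal Q$, $\kappa\le k+1$, by the theorems of John and of Kiefer and Wolfowitz [18, 19].

Only families with finite $\kappa$ are considered. Throughout,
$$\gamma=2\kappa(\mathcal L),\qquad\text{and for }\mathcal L=\mathcal Q\text{ one may instead take }\gamma=k+1 .$$
For a scale $\sigma>0$, let $N$ be the least number of sets of diameter at most $\sigma$ that cover $g(V)$.

## 4. Least Squares Use of Simplified Models

Consider first a linear model $g(v)=Gv$, $f(v)=Yv$, where $G$ has full column rank. Use a flat prior and a Gaussian likelihood with variance $\delta^2$. An error $\eta$ with $|\eta|\le\delta$ shifts the prediction by $YG^+\eta$. Since $\eta\eta^\top\preceq\delta^2I$, the posterior covariance is conservative in every dimension. This does not extend to nonlinear models, whatever prior is used.

**Theorem 1 (Performance of Least Squares).** Let $\varphi(r)=\exp(-r^2/2\sigma^2)$.

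1. If $\sigma^2\ge128\,\delta^2\log(16\gamma N)$, there is a $4\gamma$-conservative prior.
2. For each $\Lambda\ge1$ there is a constant $C_\Lambda$ with the following property. For all $\sigma,\delta>0$, there is a finite model with
$$\log|V|\le C_\Lambda(1+\sigma^2/\delta^2)$$
and a prediction with values $\pm1$, for which no prior is $\Lambda$-conservative for $\mathcal Q$.

See Appendix C for a proof.

Thus no rule that sets the least squares weight from the size of the error alone works for all models.

For finite $V$, the proof of part 1 uses only the bounds $|\eta^\top(g(v')-g(v))|\le\delta|g(v')-g(v)|$ on the error $\eta=d-g(v)$. Independent Gaussian measurement noise with standard deviation $\tau$ is therefore covered, with probability $1-\alpha$, by adding $\tau\sqrt{2\log(2|V|/\alpha)}$ to $\delta$. This term does not depend on $n$.

## 5. Overcoming Model Error

### 5.1 The Exponential Scheme

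The dependence on the model disappears when the squared misfit is replaced by the misfit itself.

**Theorem 2 (Performance of the Exponential Scheme).** Let $\varphi(r)=e^{-r/\sigma}$.

1. For every model and every $\mathcal L$ there is a prior such that
$$\ell(v)\le\gamma\,e^{2|d-g(v)|/\sigma}\int\ell\,d\Pi_d\qquad\text{for all }v\in V,\ d\in\mathbb R^n,\ \ell\in\mathcal L. \tag{3}$$
In particular, this prior is $\gamma e^{2\delta/\sigma}$-conservative.
2. Let $\pi_0$ be any prior and let $0<\varepsilon<1$. Then (3) holds, with $\gamma/(1-\varepsilon)$ in place of $\gamma$, for a prior that also satisfies $\pi\ge\varepsilon\pi_0/(6\gamma N)$ and
$$\Pi_d\{v':|d-g(v')|\ge\delta+\sigma t\}\le15\,\gamma N^2\varepsilon^{-1}e^{-t} \tag{4}$$
for all admissible $(v,d)$ and all $t\ge0$.
3. Use the prior of part 1 for $\mathcal Q$, with $\gamma=k+1$. Suppose that $p=f(v)$ and $d=g(v)+\eta$, where $(v,\eta)$ has any joint law with $E[e^{2|\eta|/\sigma}\mid v]\le\lambda$. Then
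$$E\,(p-\mu_d)(p-\mu_d)^\top\preceq\big((k+1)\lambda^2-1\big)\,E\,\Sigma_d .$$
4. Even for exact data, the factor $k+1$ cannot be reduced. For each integer $m\ge2$ and each $\Lambda<2m-2$, there are a model and a family with $\kappa\le m$ that have no $\Lambda$-conservative prior.

See Appendix D for a proof.

For a scalar prediction, part 1 says that the truth always lies within $(2e^{2\delta/\sigma}-1)^{1/2}$ posterior standard deviations of the posterior mean. With $\sigma=3\delta$ this is less than $1.71$ standard deviations, for every simulator and every admissible error.

Part 2 shows that the guarantee is not obtained by ignoring the data. The posterior concentrates on parameters with misfit $\delta+O(\sigma\log(\gamma N/\varepsilon))$, and it retains a given expert prior as a component. If $g$ is $L$-Lipschitz on a ball of radius $R$ in $\mathbb R^D$, then $\log N\le D\log(1+4LR/\sigma)$, whatever the number of measurements. Part 3 covers unbounded errors, including Gaussian ones, in the sense of [1, Definition 5].

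The prior does not involve the reference model. For finite $V$, any probability that solves
$$\sum_{v'}\pi(v')\,e^{-|g(v)-g(v')|/\sigma}\,\big[\gamma\,\ell(v')-\ell(v)\big]\ge0\qquad(v\in V,\ \ell\in\mathcal L)$$
satisfies (3). This is a linear program for finitely many actions and a semidefinite program for $\mathcal Q$. The theorem states that it is always feasible.

### 5.2 Adequate Likelihoods

**Definition 3 (Adequate Likelihood).** A likelihood is *adequate* if there is a constant $C$ such that every model, with any number of measurements, has a $C\kappa(\mathcal L)$-conservative prior for every decision problem $\mathcal L$.

**Theorem 3 (Classification).** For a likelihood $\varphi$ the following are equivalent.

1. $\varphi$ is adequate.
2. For some $\Lambda$, every finite model with $k=2$ has a prior that is $\Lambda$-conservative for $\mathcal Q$.
3. There are constants $A$ and $B$ such that, for all $r,s\ge0$,
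$$\varphi(r)\le A\,\varphi(r+\delta), \tag{5}$$
$$\varphi\Big(\sqrt{(r^2+s^2)/2}\Big)^2\le B\,\varphi(r)\,\varphi(s). \tag{6}$$

When these hold, every model has a $33A^3B\gamma$-conservative prior.

See Appendix E for a proof.

The conditions are easy to check.

| Likelihood | Adequate |
|---|---|
| $\exp(-(r/\sigma)^\alpha)$ with $0<\alpha\le1$ | yes |
| $(1+r^2/\sigma^2)^{-\beta}$ with $\beta>0$ | yes |
| $\exp(-(r/\sigma)^\alpha)$ with $\alpha>1$, including every tempered Gaussian | no |
| any likelihood that vanishes beyond a threshold | no |

Adequacy has a price. By (5), $\varphi(r)\ge A^{-1-r/\delta}$. Take $N$ outputs at mutual distance $r$, with $(N-1)\varphi(r)\ge1$. The output of least prior weight then receives posterior probability at most $1/2$, even when it is observed exactly. So a spread of order $\delta\log N$, as in (4), occurs for every adequate likelihood.

### 5.3 Summary

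If a likelihood can always give conservative covariances for two predictions, then it can give conservative risks for every decision problem with finite $\kappa$. Among such likelihoods, exponential decay in the misfit norm is the fastest possible.

## 6. Discussion and Conclusions

A change of prior can compensate for simplification in any compact nonlinear model with bounded error, including an over constrained one. No reference simulator is needed. Whether this can be done uniformly over models is decided by the shape of the likelihood, through (5) and (6). This supports some of the informal likelihoods used in GLUE, provided that they are paired with a suitable prior. It excludes rejection thresholds and any fixed inflation of a Gaussian variance.

The guarantee is a worst case over $V$, so the posterior may be wider than that of a correctly specified reference model. The negative results use models with many measurements, and they do not say that least squares fails in a particular application. Three questions remain.

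- **One variance only.** Theorem 3 does not classify the likelihoods that suffice for $\mathcal Q$ with $k=1$. Theorem 1 excludes the Gaussian, but this class may be larger than the adequate one.
- **Unbounded parameters.** A Gaussian belief about $v$ must first be restricted to a compact set of high probability. It would be useful to exploit trusted probabilistic beliefs more fully.
- **Computation.** The program in Section 5.1 has one variable for each parameter value. Large parameter spaces will require adaptive sampling.

## Appendix A. Example: Groundwater Head Prediction

Consider the two zone aquifer of [1, Appendix A], without linearization. The simplified model is
$$g=1+2.5/K_A,\qquad f=g+y,\qquad y=2.5/K_B .$$
Suppose that the true head at the well lies in $[\alpha,\beta]$ with $\alpha>1$. Suppose also that the head difference across the second zone lies in $[y_-,y_+]$ with $y_->0$, and that the measurement error is at most $\delta$. Assumption 1 then holds for any boundary head and heterogeneity consistent with these ranges.

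In the coordinates $(g,y)$, take a product prior. For $g$, use Lebesgue measure on $[\alpha,\beta]$ with an atom of mass $\sigma$ at each end, normalized. For $y$, give equal weight to $y_-$ and $y_+$.

Use the exponential likelihood. At exact data, the posterior of $g$ is a Laplace distribution centred at the truth and clipped to $[\alpha,\beta]$. Each of the events $\{f\ge p\}$ and $\{f\le p\}$ therefore has posterior probability at least $1/4$. A quasiconvex loss is at least its true value on one of these events. By (9) below, the prior is $4e^{2\delta/\sigma}$-conservative for all quasiconvex losses. This is the factor in Theorem 2 with $\kappa=2$.

## Appendix B. Preliminary Lemmas

In Lemmas 1 to 3 the set $V$ is finite. For a nonnegative measure $\mu$, write $|\mu|$ for its mass and $\mu(\ell)$ for the integral of $\ell$. Define
$$D(\mu,v)=\inf\{\mu(\ell)/\ell(v):\ \ell\in\mathcal L\cup\{1\},\ \ell(v)>0\}.$$
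This is the reciprocal of the sensitivity of Langberg and Schulman [20]. As an infimum of nonnegative linear functions of $\mu$, it is upper semicontinuous, monotone, positively homogeneous, and superadditive under sums and integrals. Also $D(\mu,v)\le|\mu|$.

**Lemma 1.** $\sum_v\mu(v)D(\mu,v)\ge|\mu|^2/\gamma$.

*Proof.* For $\gamma=2\kappa$, a peeling argument is used, similar to that of Varadarajan and Xiao [21]. Apply Definition 2 to the support of $\mu$ to obtain $\rho_1$. Subtract the largest multiple $t_1\rho_1$ that leaves a nonnegative measure, and repeat with the remainder. The support shrinks at each step, so $\mu=\sum_it_i\rho_i$ is a finite sum.

If $i\le j$ and $\rho_j(v)>0$, then $v$ was in the support at step $i$, and so $D(\rho_i,v)\ge1/\kappa$. Hence
$$\sum_v\mu(v)D(\mu,v)\ge\frac1\kappa\sum_{i\le j}t_it_j\ge\frac{|\mu|^2}{2\kappa}.$$

For $\mathcal Q$, put $x_v=(1,f(v))$, $S=\sum_v\mu(v)x_vx_v^\top$ and $\lambda_v=x_v^\top S^+x_v$. If $\mu(v)>0$, then $x_v$ lies in the range of $S$. Thus $(c^\top x_v)^2\le\lambda_v\,c^\top Sc$ for all $c$, which gives $D(\mu,v)\ge1/\lambda_v$. Since $\sum_v\mu(v)\lambda_v=\operatorname{rank}S\le k+1$, the Cauchy–Schwarz inequality completes the proof. ∎

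A *Gaussian mixture* is a kernel
$$K(v,v')=\int e^{-\beta|g(v)-g(v')|^2}\,\nu(d\beta),$$
where $\nu$ is a probability on $[0,\infty)$. For a prior $\pi$, define
$$\pi_v=K(v,\cdot)\,\pi,\qquad \mathcal E(\pi)=\sum_v\pi(v)|\pi_v| .$$
Thus $\pi_v$ is the unnormalized posterior at the exact data $g(v)$.

**Lemma 2.** For a Gaussian mixture, $\sum_v\pi(v)D(\pi_v,v)\ge\mathcal E(\pi)/\gamma$.

*Proof.* For $\beta>0$ there is a constant $c_\beta>0$ with
$$e^{-\beta|x-y|^2}=c_\beta\int_{\mathbb R^n}e^{-2\beta|x-z|^2}e^{-2\beta|y-z|^2}dz .$$
Mixing over $\beta$, with a constant function for $\beta=0$, gives a representation
$$K(v,v')=\int h_z(v)h_z(v')\,\omega(dz),\qquad h_z\ge0. \tag{7}$$
So $\pi_v=\int h_z(v)\,(h_z\pi)\,\omega(dz)$. By superadditivity and Lemma 1,
$$\sum_v\pi(v)D(\pi_v,v)\ge\int\sum_v(h_z\pi)(v)\,D(h_z\pi,v)\,\omega(dz)\ge\frac1\gamma\int|h_z\pi|^2\,\omega(dz)=\frac{\mathcal E(\pi)}\gamma .\qquad∎$$

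**Lemma 3.** Let $T_v\le1$, for $v\in V$, be upper semicontinuous functions of the prior, and let $0\le w<1$. Suppose that $\sum_v\pi(v)T_v(\pi)\ge w$ for all $\pi$. Then for every prior $\pi_0$ there is a prior $\pi\ge w\pi_0$ with $T_v(\pi)\ge0$ for all $v$.

*Proof.* For a probability $\rho$, put $\pi=w\pi_0+(1-w)\rho$. The hypotheses give $\sum_v\rho(v)T_v(\pi)\ge0$. Thus each $\rho$ lies in the closed set $C_v=\{\rho:T_v(\pi)\ge0\}$ for some $v$ with $\rho(v)>0$. The Knaster–Kuratowski–Mazurkiewicz theorem [22] states that closed subsets of a simplex with this property have a common point. ∎

**Lemma 4.** Let $V$ be compact and let $K$ be a Gaussian mixture. There is a prior with
$$\ell(v)\int K(v,\cdot)\,d\pi\le\gamma\int\ell\,K(v,\cdot)\,d\pi\qquad(v\in V,\ \ell\in\mathcal L). \tag{8}$$
Suppose also that $\mathcal E\ge E_0>0$ for all finitely supported priors. Then for any prior $\pi_0$ and $0<\varepsilon<1$, (8) holds with $\gamma/(1-\varepsilon)$ in place of $\gamma$ for some $\pi\ge(\varepsilon E_0/\gamma)\pi_0$.

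*Proof.* For finite $V$, apply Lemmas 2 and 3 with
$$T_v=D(\pi_v,v)-(1-\varepsilon)|\pi_v|/\gamma,\qquad w=\varepsilon E_0/\gamma .$$
The first claim is the case $\varepsilon=0$.

For compact $V$, take increasing finite sets $V_j$ with dense union, and probabilities on $V_j$ that converge weakly to $\pi_0$. Restriction to $V_j$ does not increase $\kappa$. The priors obtained on the sets $V_j$ have a weakly convergent subsequence. The lower bound on the prior passes to the limit. So does (8) for each $v\in\bigcup_jV_j$, because its integrands are continuous. Continuity in $v$ extends (8) to all of $V$. ∎

The next lemma is used for the negative results.

**Lemma 5.** Let $V$ be finite. For each $u\in V$, choose an admissible pair $(u,d_u)$ and a loss $\ell_u\in\mathcal L$ with $\ell_u(u)>0$. Put
$$W(u,v)=\varphi(|d_u-g(v)|),\qquad L(u,v)=\ell_u(v)/\ell_u(u).$$
If $\sum_uW(u,v)L(u,v)<\Lambda^{-1}\sum_uW(u,v)$ for every $v$, then no prior is $\Lambda$-conservative.

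*Proof.* A $\Lambda$-conservative prior satisfies $\sum_v\pi(v)W(u,v)[L(u,v)-\Lambda^{-1}]\ge0$ for each $u$. Summing over $u$ contradicts the hypothesis. ∎

In the constructions below, the symbols $\xi$ with distinct subscripts denote orthonormal vectors.

## Appendix C. Proof of Theorem 1

**Part 1.** It suffices to treat finite $V$ with $g(V)$ covered by at most $N$ sets of diameter at most $\sigma$. The limit argument of Lemma 4 then applies to (1) at $d=g(v)+\eta$, for each fixed $|\eta|\le\delta$.

Let $K$ be the Gaussian kernel, and put $J=\log(16\gamma N)$ and $r=\sigma\sqrt{8J}$. Let $\pi_v^r$ be the restriction of $\pi_v$ to $\{v':|g(v')-g(v)|\le r\}$.

For a nonzero measure $\mu$, let $\zeta(\mu)$ be the $\mu\otimes\mu$ mass of the pairs whose outputs are more than $r/2$ apart. By averaging, some ball of radius $r/2$ in data space has mass at least $|\mu|-\zeta(\mu)/|\mu|$. The restriction $\mu'$ of $\mu$ to this ball satisfies $|\mu'|^2\ge|\mu|^2-2\zeta(\mu)$, and any two of its points have outputs within $r$ of each other. Repeating the proof of Lemma 2, with Lemma 1 applied to $(h_z\pi)'$, gives
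$$\gamma\sum_v\pi(v)D(\pi_v^r,v)\ge\mathcal E(\pi)-2\int\zeta(h_z\pi)\,\omega(dz)\ge\mathcal E(\pi)-2e^{-J}.$$
The last step uses (7) and the fact that $K\le e^{-J}$ on the distant pairs.

Partition $V$ into at most $N$ cells whose images have diameter at most $\sigma$. Then
$$\mathcal E(\pi)\ge e^{-1/2}\sum_{\text{cells}}\pi(\text{cell})^2\ge\frac1{2N}.$$
Lemma 3 therefore applies to $T_v=D(\pi_v^r,v)-|\pi_v|/(2\gamma)$ with $w=1/(8\gamma N)$. Take $\pi_0$ uniform on one point from each cell. The resulting prior satisfies, for all $v$ and $\ell$,
$$\pi_v^r(\ell)\ge\frac{\ell(v)|\pi_v|}{2\gamma},\qquad|\pi_v|\ge\frac{w}{2N}\ge16e^{-2J}.$$

Now let $d=g(v)+\eta$ with $|\eta|\le\delta$, and write $\Delta=g(v')-g(v)$. The likelihood of $v'$ is proportional to $K(v,v')\exp(\eta^\top\Delta/\sigma^2)$. The hypothesis gives $\delta r/\sigma^2\le1/4$ and $r\ge\delta$.

For $|\Delta|\le r$, the exponential factor lies between $e^{-1/4}$ and $e^{1/4}$. For $|\Delta|>r$, the whole expression is at most $e^{-4J+1/4}$, because $-t^2/2+\delta t$ decreases for $t\ge\delta$. Therefore
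$$\int\ell\,d\Pi_d\ge\frac{e^{-1/4}\,\pi_v^r(\ell)}{e^{1/4}(|\pi_v|+e^{-4J})}\ge\frac{16}{17\sqrt e}\cdot\frac{\ell(v)}{2\gamma}\ge\frac{\ell(v)}{4\gamma}.$$

**Part 2.** Rescale so that $\sigma=1$. Set
$$q=\lceil6\Lambda\rceil,\qquad a=\delta^{-1}\log(1+2q^2),\qquad m=\lceil qe^{a^2}\rceil .$$
A parameter is a tuple $u=(s,b,i_0,i_1,\dots,i_q)$ with $s=\pm1$, $b\in\{1,\dots,q\}$ and $i_l\in\{1,\dots,m\}$. Define
$$f(u)=s,\qquad g(u)=a\sum_{l=1}^q\xi_{s,l,i_l}+a\,\xi_{-s,b,i_0},\qquad d_u=g(u)+\delta\,\xi_{-s,b,i_0}.$$
There are $2qm^{q+1}$ parameters, which gives the stated bound on $\log|V|$.

Let $\ell_u=(1+sf)^2/4$, the indicator of the sign of $u$. All the vectors $g(v)$ have the same norm, and so do all the $d_u$. Hence $W(u,v)$ is a constant multiple of $\exp(d_u^\top g(v))$. Put $X=(e^{a^2+\delta a}-1)/m$. Since $m\le2qe^{a^2}$, it follows that $X\ge q$.

Fix $v$. The average of $\exp(d_u^\top g(v))$ over all $u$ with the same sign as $v$ is
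$$\Big(1+\frac{e^{a^2}-1}{m}\Big)^q\Big(1+\frac Xq\Big)\le e\Big(1+\frac Xq\Big).$$
Among the $u$ with the opposite sign, a fraction $1/m$ have their vector $\xi_{-s,b,i_0}$ present in $g(v)$. The average over these $u$ is therefore at least $1+X$.

So the $W$-weighted average of $L(\cdot,v)$ is at most $e(1/X+1/q)\le2e/q<1/\Lambda$, and Lemma 5 applies. ∎

## Appendix D. Proof of Theorem 2

**Part 1.** The function $e^{-\sqrt t}$ is the Laplace transform of the probability density proportional to $\beta^{-3/2}e^{-1/(4\beta)}$. Hence $K(v,v')=e^{-|g(v)-g(v')|/\sigma}$ is a Gaussian mixture, and Lemma 4 gives (3) at $d=g(v)$.

Moving the data from $g(v)$ to $d$ changes each likelihood value by a factor between $e^{-|d-g(v)|/\sigma}$ and $e^{|d-g(v)|/\sigma}$. As for the exponential mechanism [23], this gives
$$e^{-2|d-g(v)|/\sigma}\,\Pi_{g(v)}\le\Pi_d\le e^{2|d-g(v)|/\sigma}\,\Pi_{g(v)}, \tag{9}$$
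and (3) follows.

**Part 2.** The partition used in Appendix C gives $\mathcal E\ge1/(eN)$. Choose one parameter from each of the $N$ covering sets. Apply the second part of Lemma 4 to the average of $\pi_0$ and the uniform distribution on these parameters.

With $w=\varepsilon/(e\gamma N)$, the resulting prior dominates $w\pi_0/2$ and gives each chosen parameter mass at least $w/(2N)$. At admissible data, the normalizing constant is therefore at least $we^{-1-\delta/\sigma}/(2N)$. The event in (4) has unnormalized mass at most $e^{-\delta/\sigma-t}$. The claims follow from (9), $2e<6$ and $2e^2<15$.

**Part 3.** Condition on $v$, and put
$$M_d=\int(f-p)(f-p)^\top d\Pi_d=\Sigma_d+(p-\mu_d)(p-\mu_d)^\top .$$
By (2), $M_{g(v)}\preceq(k+1)\Sigma_{g(v)}$. By (9),
$$M_d\preceq e^{2|\eta|/\sigma}M_{g(v)},\qquad\Sigma_d\succeq e^{-2|\eta|/\sigma}\Sigma_{g(v)} .$$
The second bound also uses the fact that a second moment matrix is smallest about the mean. Jensen's inequality gives $E[e^{-2|\eta|/\sigma}\mid v]\ge1/\lambda$. Thus $E[M_d\mid v]\preceq(k+1)\lambda^2E[\Sigma_d\mid v]$. Subtract $E[\Sigma_d\mid v]$ and average over $v$.

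**Part 4.** Take $g$ constant and $k+1$ affinely independent predictions. The indicator of each point belongs to $\mathcal Q$, and some point has probability at most $1/(k+1)$. This proves the first claim.

For the second, place $T$ equally spaced sites on a circle of radius $\sqrt T$, where $m$ divides $T$. Divide the sites into $m$ equal arcs. Let $V$ consist of the pairs $(c,x)$, where $c\in\{1,\dots,m\}$ and $x$ is a site outside arc $c$. Put $g(c,x)=x$.

For each $c$, order these sites anticlockwise, starting just after arc $c$. Let $\ell_{(c,x)}(c',x')$ be $1$ if $c'=c$ and $x'$ equals or follows $x$, and $0$ otherwise. In any subset of $V$, giving equal weight to the last point with each label $c$ shows that $\kappa\le m$.

Apply Lemma 5 with $d_u=g(u)$. Let $S=\sum_{x'}e^{-|x-x'|/\sigma}$, summed over all sites. This does not depend on $x$, and it tends to infinity with $T$. Each site carries $m-1$ labels, so $\sum_uW(u,v)=(m-1)S$.

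For $v=(c,x)$, the sum $\sum_uW(u,v)L(u,v)$ runs over the sites up to $x$ in the order for $c$. Those in the closed clockwise half circle from $x$ contribute at most $S/2+1$. Any others lie beyond arc $c$, at distance at least $4\sqrt T/m$, and their total contribution tends to zero. The weighted average of $L(\cdot,v)$ is thus at most $1/(2m-2)+o(1)$, uniformly in $v$. ∎

## Appendix E. Proof of Theorem 3

Statement 1 implies statement 2 because $\kappa(\mathcal Q)\le3$ when $k=2$.

### E.1 Statement 3 implies statement 1

The aim is to compare $\varphi$ with a Gaussian mixture. The two steps are versions of classical arguments on approximate convexity [24] and on approximation by positive sums [25].

*A convex minorant.* By (5), $\varphi$ is positive. Put $h(t)=\log\varphi(\sqrt t)\le0$. By (6),
$$h\Big(\frac{s+t}2\Big)\le\frac{h(s)+h(t)}2+\frac{\log B}2 .$$
On a compact interval, let $S$ be the supremum of $h$ minus its chord, which is finite. Every point of the interval is the midpoint of an endpoint and another point of the interval. Hence $S\le S/2+(\log B)/2$, that is, $S\le\log B$.

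The largest convex minorant $H$ of $h$ is the infimum of its chords, so $h-\log B\le H\le h$. Being convex and bounded above on $[0,\infty)$, the function $H$ is nonincreasing.

*A sum of exponentials.* Let $R$ be the diameter of $g(V)$ and let $I=[\delta^2,\delta^2+R^2]$. At each point of $I$, choose a supporting line $\lambda$ of $H$. The relatively open intervals $\{t\in I:H(t)-\lambda(t)<1\}$ cover $I$. Take a minimal finite subcover $I_1,I_2,\dots$, ordered from left to right, with lines $\lambda_i$ and contact points $t_i\in I_i$. By minimality, $I_i$ lies strictly to the left of $I_{i+2}$.

The affine function $\lambda_{i+2}-\lambda_i$ is at most $0$ at $t_i$ and at least $1$ at $t_{i+2}$. It is therefore at least $1$ to the right of $t_{i+2}$. If $t\in I_j$, this gives $\lambda_i(t)\le\lambda_{i+2}(t)-1$ for all $i\le j-4$. Hence
$$\sum_{i\le j}e^{\lambda_i(t)-H(t)}\le4+2\sum_{l\ge1}e^{-l}<6 .$$
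The same bound holds for the sum over $i\ge j$. So $\Psi=\sum_ie^{\lambda_i}$ satisfies $e^{H-1}\le\Psi\le12e^H$ on $I$.

*Conclusion.* All the slopes are nonpositive, so $\tilde\varphi(r)=\Psi(\delta^2+r^2)$ defines a positive multiple of a Gaussian mixture. By (5) and the bounds above,
$$\frac{\varphi(r)}{eAB}\le\tilde\varphi(r)\le12\,\varphi(r)\qquad(0\le r\le R).$$
Take the prior that Lemma 4 gives for $\tilde\varphi$. For admissible $(v,d)$ and every $v'$, (5) and monotonicity give
$$\frac1{12A}\le\frac{\varphi(|d-g(v')|)}{\tilde\varphi(|g(v)-g(v')|)}\le eA^2B .$$
Hence (8) implies (1) with $\Lambda=12eA^3B\gamma\le33A^3B\gamma$.

### E.2 Statement 2 implies (6)

Taking $f=(\sqrt{\ell_1},\sqrt{\ell_2})$ shows that every pair of nonnegative losses on a finite model has a $\Lambda$-conservative prior. Only this consequence is used from now on.

Take two groups of $m$ parameters, with outputs $r\xi_{1,i}/\sqrt2$ and $s\xi_{2,i}/\sqrt2$. The distances are $r$ within the first group, $s$ within the second, and $t=\sqrt{(r^2+s^2)/2}$ between the groups. Let the losses be the indicators of the groups.

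A conservative prior gives the groups positive masses $P_1$ and $P_2$. Apply (1) at exact data, multiply by the normalizing constant, and average over each group. This gives
$$\Lambda P_1\big(\varphi(r)+1/m\big)\ge P_2\,\varphi(t),\qquad\Lambda P_2\big(\varphi(s)+1/m\big)\ge P_1\,\varphi(t).$$
Multiplying these and letting $m\to\infty$ gives (6) with $B=\Lambda^2$.

The posterior of a one point model must be defined at misfit $\delta$, so $\varphi(\delta)>0$. Repeated use of (6) with $s=0$ then shows that $\varphi$ is positive everywhere.

### E.3 Statement 2 implies (5)

Suppose that (5) fails. Then $\varphi(r-\delta/8)/\varphi(r)$ is unbounded. This ratio is at most $1/\varphi(r)$, so it takes arbitrarily large values at arbitrarily large $r$, and $\varphi(r)\to0$.

A model will be built from nested clusters, so that all scales carry comparable likelihood weight. An error of size $\delta$ can then make any chosen scale dominate.

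*Scales.* Fix an integer $m>3\Lambda$, an integer $T$ with $(1-1/m)^T\le1/m$, and $P=4Tm^{T+1}$. Put $r_{T+1}=0$ and $M_{T+1}=1$. For $l=T,\dots,1$ in turn, choose $r_l\ge\max(2\delta,2r_{l+1})$ with
$$\varphi(r_l-\delta/8)\ge P\varphi(r_l),\qquad mM_{l+1}\varphi(r_l)\le1 .$$
Let $n_l$ be the least positive multiple of $m$ for which $M_l=n_lM_{l+1}$ satisfies $M_l\varphi(r_l)\ge1$. Then
$$1\le M_l\varphi(r_l)\le2. \tag{10}$$
Define $a_l>0$ by $2a_l^2=r_l^2-r_{l+1}^2$. Then $a_l\ge r_l/2$ and $a_1\ge\dots\ge a_T$.

*The model.* Let $V=\prod_{l=1}^T\{1,\dots,n_l\}$, and write $v|l$ for the prefix of $v$ of length $l$, where $0\le l\le T$. Let $\tau(v)$ be the first $l$ such that $m$ divides $v_l$, with $\tau(v)=\infty$ if there is none. Put $s(v)=\tau(v)$ if this is finite, and $s(v)=1$ otherwise. Define
$$d_v=\sum_{l=1}^Ta_l\,\xi_{v|l},\qquad g(v)=d_v+\frac\delta2\big(\xi_{v|s(v)-1}-\xi_{v|s(v)}\big).$$
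Each pair $(v,d_v)$ is admissible.

The first loss equals $m^{\tau(v)}$ when $\tau(v)$ is finite, and $0$ otherwise. The second is the indicator of $\tau(v)=\infty$. For each $u$, let $\ell_u$ be the one that is positive at $u$. In the notation of Lemma 5, $L\le m^T$.

*One scale dominates.* Fix $v$ and write $s=s(v)$. Let $U_l$ be the set of $u$ that first differ from $v$ in position $l$. Then $M_l/2\le|U_l|\le M_l$. For $u\in U_l$, one has $|d_u-d_v|=r_l$ and
$$|d_u-g(v)|^2=r_l^2+\frac{\delta^2}2+\begin{cases}\delta(a_{s-1}-a_s),&l<s,\\-\delta a_s,&l=s,\\0,&l>s.\end{cases}$$

For $l\ne s$ this is at least $r_l^2$. By (10), these sets and the point $u=v$ together have total weight $W(\cdot,v)$ at most $2T$.

For $l=s$, the bounds $a_s\ge r_s/2$ and $r_s\ge2\delta$ show that it is at most $r_s^2-\delta r_s/4\le(r_s-\delta/8)^2$. So $W(\cdot,v)$ is constant on $U_s$, with total weight at least $P/2$.

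*The loss ratio on that scale.* Suppose first that $\tau(v)=s$ is finite. Every $u\in U_s$ has $\tau(u)\ge s$. The fraction with $\tau(u)=s$ is $(n_s/m-1)/(n_s-1)\le1/m$, and these have $L(u,v)=1$. All others have $L(u,v)\le1/m$.

Suppose instead that $\tau(v)=\infty$. Then $L(u,v)$ is the indicator of $\tau(u)=\infty$. The fraction of such $u$ in $U_1$ is at most $(1-1/m)^T\le1/m$.

In both cases, the average of $L(\cdot,v)$ over $U_s$ is at most $2/m$. Therefore
$$\frac{\sum_uW(u,v)L(u,v)}{\sum_uW(u,v)}\le\frac2m+\frac{2Tm^T}{P/2}=\frac3m<\frac1\Lambda .$$
By Lemma 5 no $\Lambda$-conservative prior exists, which contradicts statement 2. ∎
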